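\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ic}[1]{\llbracket #1 \rrbracket}
\newcommand{\ps}[2]{\langle #1 , #2 \rangle}
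\newcommand{\Cut}{\textnormal{\textsc{Cut}}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\title{Closed-Loop Dimension \\
  and the Complexity of Certified Bounds \\
  in Convex Stochastic Multistage Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a convex multistage stochastic problem, a parameter chosen at the initial
stage can be kept out of the state, and so escapes the curse of dimensionality.
We determine which dimension remains when this idea is pushed as far as possible.
We fix a finite-horizon system, affine in state and control and analytic in the
noise, with bounded controls and bounded, stagewise independent noises.
The costs are convex, Lipschitz, and known through a first-order oracle.
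We define the closed-loop dimension~$r$ as the largest rank of the mapping from
the noises to a state under affine state feedback, and we compute it by a
shortest path formula.
We give a deterministic algorithm that brackets the optimal value within~$\eps$,
and finds an $\eps$-optimal first decision, with $\eps^{-r/2}$ oracle calls, up
to logarithmic factors and a constant that depend on the system.
When the noises have densities, the exponent~$r/2$ is optimal for every such
system, among all algorithms, randomized or not, whose lower bound is always valid.
Consider for example a solar plant with a battery that commits 48 quantities a
day over $M\ge3$ days. With gate closure at midnight, the state has dimension~49
and $r=4$. With gate closure at noon, it has dimension~73 and $r=\min\{2M,28\}$.
\end{abstract}

\section{Introduction}

We study convex multistage stochastic problems in which some decisions stay in
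force long after they are taken. Investments, orders with a lead time and
day-ahead power commitments are of this kind. Dynamic programming must carry
such decisions in the state, whose dimension then far exceeds that of the
physical system.

Le Franc, Carpentier, Chancelier and De Lara~\cite{LCCD} treat the case of a
single decision of this kind, taken at the initial stage. They freeze it as a
\emph{parameter}, run dynamic programming on the physical state alone, and
propagate gradients with respect to the parameter along the Bellman recursion.
On a one-day scheduling problem, they find this much faster than stochastic dual
dynamic programming (SDDP, \cite{PP}) with an extended state.
Their experiment leads to a general question. Over several days, a new profile
is committed each day in response to past observations, so that it is no longer
a parameter. Does it then count towards the curse of dimensionality?
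For an arbitrary system, which dimension does count?

In this article, we answer this question for methods that certify their result.
We fix a system whose dynamics are affine in state and control and analytic in
the noise, with bounded controls and bounded white noise. We let the costs range
over all convex Lipschitz functions, given by a first-order oracle.
The answer is the \emph{closed-loop dimension}~$r$, which is the largest
dimension that the noise can give to the state under an affine state feedback.
We prove three results.
\begin{itemize}
\item The number~$r$ is the largest distance from date~$0$ in a weighted graph
  on the dates (Theorem~\ref{th:path}). Shortest paths tell which decisions
  should be frozen as parameters, and for how long.
\item A deterministic algorithm brackets the optimal value within~$\eps$ with
  $O(\eps^{-r/2})$ oracle calls, up to logarithmic factors
  (Theorem~\ref{th:upper}). It needs neither differentiability of the costs nor
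  finite support of the noise. For additive noise that acts at every stage, the
  bound is explicit and does not involve the state dimension. For fixed~$r$, it
  is then polynomial in the horizon, the Lipschitz constants and the diameters.
\item For \emph{every} system, if the noises have densities, an algorithm whose
  lower bound is always valid needs of the order of $\eps^{-r/2}$ calls
  (Theorem~\ref{th:lower}). The worst-case number of linearizations needed to
  certify an $\eps$-accurate lower bound is exactly of this order, with no
  logarithm.
\end{itemize}
Optimal feedbacks for nonsmooth convex costs may be far from affine. Affine
feedbacks nevertheless determine the exponent.

The complexity of dynamic programming has a long history. Chow and
Tsitsiklis~\cite{CT} obtain tight bounds for Lipschitz problems without
convexity. For dual dynamic programming, the bounds of~\cite{Lan,ZS,FL,JL} are
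exponential in the dimension~$n$ of the state. So is the recent bound of
Lecl\`ere~\cite{Lec}, which is polynomial in the horizon for randomly sampled
forward passes. Zhang and Sun~\cite{ZS} also prove a lower bound for their
algorithm on a particular family of problems, with an exponent close to~$n/2$ in
the convex case. Bounds free of~$n$ are known for deterministic
problems~\cite{BGLM} and, with exponential growth in the horizon, for strongly
convex stochastic ones~\cite{BG}. The works~\cite{CCDMR,PePe} reduce the state on
which Bellman equations are written. Sampling methods~\cite{LZ,ZJ} avoid an
exponential dependence on~$n$, but their guarantees are statistical, and our
lower bound does not apply to them.

Our results differ from these in two respects: $(i)$ the exponent is an invariant
of the dynamics, which can be arbitrarily smaller than both the dimension of the
reachable states and the total dimension of the noise; $(ii)$ the upper and lower
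bounds match system by system, and the lower bound is not tied to one algorithm.

Several tools are borrowed. The shortest path formula is a relative of the
max-flow min-cut theorem for linear relay networks~\cite{ADT}, and it rests on a
rank identity familiar in decentralized control~\cite{AC}. Noncrossing optimal
predecessors are classical in dynamic programming with Monge weights~\cite{GG}.
The algorithm combines the frozen parameter of~\cite{LCCD} with accuracy
certificates~\cite{NOR}, Dudley's approximation of convex bodies~\cite{Dud} and
the Yomdin--Gromov parametrization~\cite{PW}. The lower bound extends the
adversary argument used for integrating convex functions~\cite{KNP}, which is the
case of a system without control.

We proceed in five steps. First, in Sect.~\ref{sec:problem}, we set out the
problem and the oracle model. Second, in Sect.~\ref{sec:dimension}, we compute
the closed-loop dimension. Third, in Sect.~\ref{sec:method}, we build and analyze
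the algorithm. Fourth, in Sect.~\ref{sec:lower}, we prove the lower bound.
Finally, in Sect.~\ref{sec:example}, we treat day-ahead scheduling over several days.

\subsubsection*{Background Notions and Notations}

\noindent\textit{General.}
We write $\ic{i,j}$ for the set of integers from $i$ to~$j$, and $|\cdot|$ for
Euclidean norms and the associated operator norms. Random variables are in bold
type. A \emph{convex body} is a compact convex set with nonempty interior.

\noindent\textit{Cuts.}
Let $F$ be a finite convex function on a Euclidean space. A \emph{linearization}
of~$F$ at~$z$ is a function $z'\mapsto F(z)+\ps{g}{z'-z}$ with $g\in\partial F(z)$.
A \emph{cut} of~$F$ is an affine function~$c$ such that $c\le F$ on the whole
space. It is \emph{$\delta$-tight at}~$z$ if $c(z)\ge F(z)-\delta$.
A \emph{$\delta$-table} of~$F$ on a set~$X$ is a finite family of cuts that
contains, for each $z\in X$, a cut which is $\delta$-tight at~$z$.
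If $F$ is $G$-Lipschitz, the slope of any cut has norm at most~$G$.

\noindent\textit{Generic rank.}
On a connected open set, a nonzero real analytic function vanishes only on a
Lebesgue null set. Hence the rank of an analytic matrix is maximal on an open set
of full measure, and finitely many such ranks can be maximized simultaneously.

\section{Convex Multistage Stochastic Optimization Problems}
\label{sec:problem}

We state the problem in~\S\ref{sec:formulation} and the model of computation
in~\S\ref{sec:oracles}. We define the closed-loop dimension in~\S\ref{sec:role}.

\subsection{Problem Formulation}
\label{sec:formulation}

Given a horizon $T\ge1$, an initial state $x_0\in\RR^n$ and a control set
$\UU\subset\RR^m$, the problem is
\begin{subequations}
\label{eq:problem}
\begin{align}
  v^\star=\inf_{\bU_0,\ldots,\bU_{T-1}}\;
  &\EE\Big[\sum_{t=0}^{T-1}L_t(\bX_t,\bU_t)+L_T(\bX_T)\Big], \\
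  &\bX_0=x_0,\qquad \bX_{t+1}=f_t(\bX_t,\bU_t,\bW_{t+1}), \\
  &\bU_t\in\UU,\qquad \sigma(\bU_t)\subseteq\sigma(\bW_1,\ldots,\bW_t).
\end{align}
\end{subequations}
We call $(x_0,\UU,f_0,\ldots,f_{T-1})$ the \emph{system}.
The following assumptions are in force throughout.

\begin{assumption}[bounded white noise]
\label{as:noise}
The noises $\bW_1,\ldots,\bW_T$ are independent, with values in $\WW=[-1,1]^\nu$.
\end{assumption}

\begin{assumption}[affine dynamics]
\label{as:dynamics}
The set $\UU$ is a semialgebraic convex body, such as a polytope or a ball, and
\[
  f_t(x,u,w)=A_t(w)x+B_t(w)u+b_t(w),
\]
where $A_t$, $B_t$ and $b_t$ are real analytic on an open cube $O\supset\WW$.
\end{assumption}

\begin{assumption}[convex Lipschitz costs]
\label{as:costs}
The costs $L_t:\RR^n\times\RR^m\to\RR$, for $t<T$, and $L_T:\RR^n\to\RR$ are
convex and $1$-Lipschitz.
\end{assumption}

After a translation of the controls, we suppose that $0$ is interior to~$\UU$.
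We say that the noise is \emph{additive} when
$f_t(x,u,w)=A_tx+B_tu+C_tw+b_t$, with coefficients that do not depend on~$w$.
A state is \emph{reachable at date~$t$} if it results from~$x_0$ after $t$ steps
with controls in~$\UU$ and noises in~$\WW$.

\begin{remark}
A stage cost that depends on $\bW_{t+1}$ enters~\eqref{eq:problem} through its
expectation, which we take as~$L_t$. Constraints that involve the state are
covered only when they can be replaced by an exact Lipschitz penalty, as in~\cite{ZS}.
\end{remark}

\subsection{Value Functions, Oracles and Certificates}
\label{sec:oracles}

By dynamic programming, $v^\star=V_0(x_0)$, where $V_T=L_T$ and, for $t<T$,
\[
  Q_t(x,u)=L_t(x,u)+\EE\big[V_{t+1}\big(f_t(x,u,\bW_{t+1})\big)\big],
  \qquad V_t(x)=\min_{u\in\UU}Q_t(x,u).
\]
These functions are convex and Lipschitz on the whole space. We denote by $G\ge1$
a known common Lipschitz constant. If $\alpha$ bounds the norms of the matrices
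$[A_t(w)\ B_t(w)]$ on~$\WW$, one may take $G=1+\alpha+\cdots+\alpha^T$.
A first decision $u\in\UU$ is \emph{$\eps$-optimal} if $Q_0(x_0,u)\le v^\star+\eps$.

An algorithm knows the system and the laws of the noises. It learns about the
costs only through an \emph{oracle} which, given a date~$t$ and a point, returns
a linearization of~$L_t$ at this point. We count oracle calls.

\begin{definition}[sound algorithm, certificate]
An algorithm, possibly randomized, is \emph{sound} if its output is at
most~$v^\star$ for all costs satisfying Assumption~\ref{as:costs}, all valid
oracle answers and all outcomes of its random choices.

An \emph{$\eps$-certificate} consists of a finite nonempty set of linearizations
of each cost, such that replacing each cost by the maximum of these
linearizations leaves an optimal value of at least $v^\star-\eps$.
Its \emph{size} is the total number of linearizations.
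\end{definition}

The lower bound of SDDP is sound in this sense, since it is valid whatever
scenarios are sampled. A deterministic algorithm that always
approximates~$v^\star$ within~$\eps$ becomes sound once $\eps$ is subtracted from
its output.

\subsection{The Role of Feedback}
\label{sec:role}

An \emph{affine feedback}~$\kappa$ is a sequence of mappings
$\kappa_t(x)=k_t+K_tx$ from $\RR^n$ to~$\RR^m$. We do not require them to take
values in~$\UU$. For $w=(w_1,\ldots,w_T)\in O^T$, let $x_t^\kappa(w)$ be the
state at date~$t$ when the noises are~$w$ and the controls are given by~$\kappa$.

\begin{definition}[closed-loop dimension]
We set
\[
  r_t=\max_{\kappa,\;w\in O^T}\ \rank\frac{\partial x_t^\kappa}{\partial w}(w),
  \qquad r=\max_{t\in\ic{0,T}}r_t ,
\]
and we call $r$ the \emph{closed-loop dimension} of the system.
\end{definition}

Clearly $r_0=0$ and $r\le\min\{n,\nu T\}$.

\begin{remark}
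\label{rm:parameter}
The parametric problems of~\cite{LCCD} have a state $x=(y,p)$, where $p$ is
chosen as a part of the first control and then stays constant. Under any
feedback, $p$ does not depend on the noise. Hence $r\le\dim y$, even if $p$
enters the dynamics of~$y$ affinely. If $p$ enters only the costs, then $r$ is
the closed-loop dimension of the system without parameter.
\end{remark}

\section{Computation of the Closed-Loop Dimension}
\label{sec:dimension}

In~\S\ref{sec:path}, we show that $r_t$ is the length of a shortest path.
In~\S\ref{sec:tree}, we show that shortest paths can be chosen so that they do
not cross, which is the property that the algorithm needs.

\subsection{A Shortest Path Formula}
\label{sec:path}

We begin with linear algebra. Given matrices $(A_t,B_t,C_t)_{t<T}$ and gains
$K=(K_t)_{t<T}$, we define subspaces of~$\RR^n$ by
\begin{subequations}
\label{eq:subspaces}
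\begin{align}
  N_0&=\{0\}, & N_{t+1}&=(A_t+B_tK_t)N_t+\im C_t, \\
  R_{s,s+1}&=\im C_s, & R_{s,t+1}&=A_tR_{s,t}+\im B_t+\im C_t\qquad(t>s).
  \label{eq:R}
\end{align}
\end{subequations}

\begin{lemma}
\label{le:linear}
Let $d_0=0$ and $d_t=\min_{s<t}(d_s+\dim R_{s,t})$.
Then $\max_K\dim N_t=d_t$ for all~$t$.
\end{lemma}

\begin{proof}
First, for linear mappings $P:N\to Y$ and $S:\RR^m\to Y$ between
finite-dimensional spaces, we show that
\begin{equation}
  \label{eq:completion}
  \max_{K':N\to\RR^m}\rank(P+SK')=\min\{\dim N,\ \dim(\im P+\im S)\}.
\end{equation}
The inequality $\le$ is clear. Let $P'=P+SK'$ have maximal rank. Suppose that
$P'v=0$ for some $v\ne0$, and that $Su\notin\im P'$ for some~$u$.
Add $u$ to $K'v$, and leave $K'$ unchanged on a complement of~$v$. This increases
the rank, a contradiction. So either $P'$ is injective, or $\im P'$
contains~$\im S$ and hence equals $\im P+\im S$. This proves~\eqref{eq:completion}.

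Second, we show by induction on $t\ge1$ that, for every $n\times n$ matrix~$H$,
\begin{equation}
  \label{eq:induction}
  \max_K\dim HN_t=\min_{s<t}\big(d_s+\dim HR_{s,t}\big).
\end{equation}
The lemma is the case where $H$ is the identity. For $t=1$, we have $N_1=R_{0,1}$.
Suppose that~\eqref{eq:induction} holds at~$t$. Let $E=\im HB_t+\im HC_t$, and
let $\Pi$ be the orthogonal projection onto~$E^\perp$. We fix
$K_0,\ldots,K_{t-1}$ and apply~\eqref{eq:completion} with $N=N_t$ and
$Y=\RR^n/\im HC_t$. This gives
\[
  \max_{K_t}\dim HN_{t+1}
  =\min\big\{\dim N_t+\rank HC_t,\ \dim E+\dim\Pi HA_tN_t\big\}.
\]
Both $\dim N_t$ and $\dim\Pi HA_tN_t$ are ranks of matrices that are polynomial
in $K_0,\ldots,K_{t-1}$, so they can be maximized simultaneously.
By~\eqref{eq:induction}, applied to the identity and to $\Pi HA_t$, we get
\[
  \max_K\dim HN_{t+1}
  =\min\Big\{d_t+\rank HC_t,\
    \min_{s<t}\big(d_s+\dim E+\dim\Pi HA_tR_{s,t}\big)\Big\}.
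\]
Now $\rank HC_t=\dim HR_{t,t+1}$ and, for $s<t$,
\[
  \dim E+\dim\Pi HA_tR_{s,t}=\dim(HA_tR_{s,t}+E)=\dim HR_{s,t+1}.
\]
This is~\eqref{eq:induction} at $t+1$.
\end{proof}

We return to the system. For
$\omega=(u_0,\ldots,u_{T-1},w_1,\ldots,w_T)\in\RR^{mT}\times O^T$, let
$x_t(\omega)$ be the open-loop state at date~$t$. For $s<t$, we define the \emph{length}
\begin{equation}
  \label{eq:length}
  \ell(s,t)=\max_\omega\ \rank
  \frac{\partial x_t}{\partial(u_{s+1},\ldots,u_{t-1},w_{s+1},\ldots,w_t)}(\omega).
\end{equation}
The control~$u_s$ is left out. Thus $\ell(s,t)$ counts the degrees of freedom of
the state at date~$t$ once the state \emph{and the decision} at date~$s$ are frozen.

\begin{theorem}
\label{th:path}
Under Assumption~\ref{as:dynamics}, we have, for all $t\in\ic{1,T}$,
\begin{equation}
  \label{eq:path}
  r_t=\min_{s<t}\big(r_s+\ell(s,t)\big)
  =\min_{0=t_0<t_1<\cdots<t_j=t}\ \sum_{i=1}^j\ell(t_{i-1},t_i).
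\end{equation}
Moreover, for $s<s'$,
\begin{equation}
  \label{eq:monge}
  t\mapsto\ell(s,t)-\ell(s',t)\ \text{ is nonnegative and nonincreasing on }\ic{s'+1,T}.
\end{equation}
\end{theorem}

\begin{proof}
We linearize along~$\omega$, by using in~\eqref{eq:subspaces} the matrices
\[
  A_t(w_{t+1}),\qquad B_t(w_{t+1}),\qquad
  C_t=\partial_wf_t\big(x_t(\omega),u_t,w_{t+1}\big).
\]
By the chain rule, $R_{s,t}$ is the image of the Jacobian matrix
in~\eqref{eq:length}. Likewise, if a feedback~$\kappa$ with gains~$K$ produces
the controls of~$\omega$ under the noises~$w$, then $N_t$ is the image of
$\partial x_t^\kappa/\partial w$ at~$w$.

First, every pair $(\kappa,w)$ produces some~$\omega$, and
$\dim R_{s,t}\le\ell(s,t)$ along it. By Lemma~\ref{le:linear}, $r_t$ is at most
the last term of~\eqref{eq:path}.

Second, we choose $\omega$ at which all the ranks in~\eqref{eq:length} are
maximal. For any gains~$K$, the feedback $\kappa_t(x)=u_t+K_t(x-x_t(\omega))$
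produces the controls of~$\omega$. Lemma~\ref{le:linear} then gives the reverse
inequality. The middle expression in~\eqref{eq:path} is the usual recursion for
shortest paths.

Third, we keep the same~$\omega$ and let $s<s'<t$. By~\eqref{eq:R} and induction,
$R_{s',t}\subseteq R_{s,t}$. If $t<T$, we also have
$A_tR_{s',t}\subseteq R_{s',t+1}$ and $R_{s,t+1}=A_tR_{s,t}+R_{s',t+1}$.
So $A_t$ induces a surjection from $R_{s,t}/R_{s',t}$ onto
$R_{s,t+1}/R_{s',t+1}$, which proves~\eqref{eq:monge}.
\end{proof}

\begin{corollary}
\label{co:invariant}
If the noise is additive, with matrices $A,B,C$ that do not depend on~$t$, then
\[
  r=\min\big\{T\rank C,\ \rank[\,C\ \ AC\ \cdots\ A^{T-1}C\ \ B\ \ AB\ \cdots\ A^{T-2}B\,]\big\}.
\]
\end{corollary}

\begin{proof}
Here $\ell(s,t)=\lambda(t-s)$, and $\lambda$ is nondecreasing and concave on
$\ic{1,T}$ by~\eqref{eq:monge}. Replacing two steps of durations $2\le i\le j$ by
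steps of durations $i-1$ and $j+1$ does not lengthen a path. So
$r_t=\min_{1\le j\le t}\big((t-j)\lambda(1)+\lambda(j)\big)$. By concavity, this
equals $\min\{t\lambda(1),\lambda(t)\}$, which is largest at $t=T$.
\end{proof}

The two terms correspond to the two classical discretizations, a scenario tree
and a grid on the reachable subspace. For time-varying systems, $r$ can be much
smaller than both, as Sect.~\ref{sec:example} shows.

\subsection{The Tree of Dates}
\label{sec:tree}

For $t\ge1$, let $\pi(t)$ be the \emph{smallest} date~$s$ that attains the first
minimum in~\eqref{eq:path}. We regard $\pi(t)$ as the parent of~$t$ in a tree
on~$\ic{0,T}$ with root~$0$. The lengths of the edges from $0$ to~$t$ add up
to~$r_t$. We denote by $h\le T$ the height of this tree. Let $e(t)$ be the first
date $t'>t$ such that $\pi(t')<t$, with $e(t)=T+1$ if there is none.

\begin{proposition}
\label{pr:tree}
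Let $t<T$, let $t_1<\cdots<t_j$ be the children of~$t$, with $j\ge0$, and set
$t_{j+1}=e(t)$. Then $t_1=t+1$, and $e(t_l)=t_{l+1}$ for all $l\in\ic{1,j}$.
\end{proposition}

\begin{proof}
First, no two dates satisfy $\pi(s)<\pi(s')<s<s'$. Indeed, the optimality
of~$\pi(s)$ and~\eqref{eq:monge} would give
\[
  r_{\pi(s')}-r_{\pi(s)}
  \ \ge\ \ell(\pi(s),s)-\ell(\pi(s'),s)
  \ \ge\ \ell(\pi(s),s')-\ell(\pi(s'),s').
\]
Then $\pi(s)$ would attain the minimum for~$s'$, although it is smaller than~$\pi(s')$.

Second, the subtree rooted at any date~$t$ is the interval $\ic{t,e(t)-1}$.
The dates of this interval other than~$t$ have their parent in the interval, so
they descend from~$t$. The date~$e(t)$ does not. If a later date did, the first
such date~$s'$ would satisfy $\pi(e(t))<t\le\pi(s')<e(t)<s'$, which we have excluded.

The subtrees of the children of~$t$ are therefore intervals that start at their
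roots and partition $\ic{t+1,e(t)-1}$. The statement follows.
\end{proof}

\section{A First-Order Method Based on Nested Parameters}
\label{sec:method}

The method tabulates $V_t$ only on the states that can be reached while the state
and the decision at date~$\pi(t)$ are frozen. Its cuts remain valid on the whole
space, so their slopes tell how to update the frozen decision.
We prepare the tools in~\S\ref{sec:tools}, describe the recursion
in~\S\ref{sec:recursion}, and count oracle calls in~\S\ref{sec:count}.

\subsection{Tables from Inexact Cuts}
\label{sec:tools}

The first lemma is a form of the accuracy certificates of~\cite{NOR}. The
vectors~$g_i$ need not be subgradients of a common function.

\begin{lemma}
\label{le:localization}
Let $Z\subset\RR^k$ be a convex body, let $\Gamma,\eta>0$, and let
$\chi\ge\max\{1,\Gamma\diam(Z)/\eta\}$. There is a deterministic rule that
proposes at most $1+\min\{3k\ln\chi,\chi^2\}$ successive points $z_i\in Z$,
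receives after each of them an arbitrary vector~$g_i$ with $|g_i|\le\Gamma$, and
finally \emph{retains} a set~$I$ of at most $k+1$ indices such that
\begin{equation}
  \label{eq:localization}
  \max_{i\in I}\ps{g_i}{z-z_i}\ge-\eta,\qquad\forall z\in Z .
\end{equation}
\end{lemma}

\begin{proof}
By Helly's theorem, it suffices that the convex sets
$\{z\in Z:\ps{g_i}{z-z_i}<-\eta\}$ have no common point. If some $g_i$ vanishes,
this holds and we stop. Otherwise, we use the shorter of the two following rules,
and we suppose that a common point~$z$ exists after $J$ steps.

First, let $Z_0=Z$, let $z_i$ be the centroid of~$Z_{i-1}$, and let
$Z_i=\{z'\in Z_{i-1}:\ps{g_i}{z'-z_i}\le0\}$. Gr\"unbaum's inequality~\cite{Gru}
gives $\vol Z_i\le(1-1/\mathrm{e})\vol Z_{i-1}\le\mathrm{e}^{-1/3}\vol Z_{i-1}$.
The set $Z_J$ contains $z+(Z-z)/\chi$. Hence $\chi^{-k}\le\mathrm{e}^{-J/3}$,
which fails when $J>3k\ln\chi$.

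Second, let $z_1\in Z$, and let $z_{i+1}$ be the projection of $z_i-\gamma g_i$
onto~$Z$, where $\gamma=\diam(Z)/(\Gamma\sqrt J)$. Summing the inequalities
$2\gamma\ps{g_i}{z_i-z}\le|z_i-z|^2-|z_{i+1}-z|^2+\gamma^2\Gamma^2$ gives
$J\eta<\Gamma\diam(Z)\sqrt J$, which fails when $J\ge\chi^2$.
\end{proof}

A \emph{$(k,\beta)$-chart} is a $C^1$ mapping $\phi:Z\to\RR^n$, defined on a
convex body~$Z$ in the unit ball of~$\RR^k$, whose derivative~$\phi'$ is bounded
by~$\beta$ and $\beta$-Lipschitz. For $k=0$, it is a single point.
The next lemma adapts Dudley's construction~\cite{Dud} to curved sets and inexact
cuts. The error~$\delta$ of the cuts is not amplified, so errors will only add up
over the horizon.

\begin{lemma}
\label{le:table}
Let $V:\RR^n\to\RR$ be convex and $G$-Lipschitz, let $\phi$ be a
$(k,\beta)$-chart, let $0<\eta\le G\beta$, and set $\chi=16G\beta/\eta$.
Suppose that we can request, at any point of~$\phi(Z)$, a cut of~$V$ that is
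$\delta$-tight there. Then at most $\chi^{k/2}$ runs of the rule of
Lemma~\ref{le:localization} on~$Z$, with one request per proposed point, yield a
$(\delta+2\eta)$-table of~$V$ on~$\phi(Z)$, made of the retained cuts.
\end{lemma}

\begin{proof}
For $k=0$, one request suffices. Otherwise, let $\sigma=G\beta$. Let $Y$ be a
maximal $2\sqrt{\sigma\eta}$-separated subset of the ball of center~$0$ and
radius~$3\sigma$ in~$\RR^k$. By comparing volumes, $Y$ has at most
$(1+3\sqrt{\sigma/\eta})^k\le\chi^{k/2}$ points. We make one run for each
$y\in Y$. At the point~$z_i$, we request a cut~$c_i$ at~$\phi(z_i)$, denote its
slope by~$a_i$, and answer
\[
  g_i=\phi'(z_i)^\top a_i+2\sigma z_i-y .
\]
Since $|g_i|\le6\sigma$ and $\diam Z\le2$, Lemma~\ref{le:localization} applies
with our value of~$\chi$.

Let $z\in Z$ and $a\in\partial V(\phi(z))$. There is $y\in Y$ within
$2\sqrt{\sigma\eta}$ of $\phi'(z)^\top a+2\sigma z$. In the run for~$y$, some
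retained index~$i$ satisfies $\ps{g_i}{\zeta}\ge-\eta$, where $\zeta=z-z_i$. Hence
\[
  \ps{\phi'(z)^\top a-\phi'(z_i)^\top a_i}{\zeta}
  \le\eta-2\sigma|\zeta|^2+2\sqrt{\sigma\eta}\,|\zeta| .
\]
The vector $\phi(z)-\phi(z_i)$ lies within $\beta|\zeta|^2/2$ of both
$\phi'(z)\zeta$ and $\phi'(z_i)\zeta$. By the subgradient inequality and the
tightness of~$c_i$, we deduce that
\begin{align*}
  V(\phi(z))-c_i(\phi(z))
  &\le\delta+\ps{a-a_i}{\phi(z)-\phi(z_i)}\\
  &\le\delta+\sigma|\zeta|^2+\ps{\phi'(z)^\top a-\phi'(z_i)^\top a_i}{\zeta}\\
  &\le\delta+\eta-\sigma|\zeta|^2+2\sqrt{\sigma\eta}\,|\zeta|
  \ \le\ \delta+2\eta .\qedhere
\end{align*}
\end{proof}

For $s<t$, a state~$x$ reachable at date~$s$ and $u\in\UU$, we denote by
$\cX_{s,t}(x,u)$ the set of states at date~$t$ that result from $(x,u)$ at
date~$s$, with later controls in~$\UU$ and noises in~$\WW$.

\begin{lemma}
\label{le:charts}
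There are constants $P\ge1$ and $\beta\ge\max\{1,\diam\UU\}$, depending only on
the system, such that each set $\cX_{s,t}(x,u)$ is the union of the images of at
most~$P$ $(k,\beta)$-charts with $k\le\ell(s,t)$.
If the noise is additive, one can take $P=1$, and for~$\beta$ any $D\ge1$ that
bounds the diameters of~$\UU$ and of the set of states reachable at each date.
\end{lemma}

\begin{proof}
For additive noise, $\cX_{s,t}(x,u)$ is compact and convex, with dimension
$\ell(s,t)$ and diameter at most~$D$. We take $\phi(z)=\bar x+D\,\iota(z)$, where
$\bar x$ is a point of the set and $\iota$ is a linear isometry from
$\RR^{\ell(s,t)}$ onto the direction of its affine hull.

In general, we use the following form of the Yomdin--Gromov theorem
\cite[Corollary~5.2]{PW}, in the o-minimal structure~$\RR_{\mathrm{an}}$
generated by the restrictions of analytic functions to compact cubes~\cite{vdD}.
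\emph{For a definable family of nonempty subsets~$X$ of a bounded part of~$\RR^n$,
there are constants $P$ and~$\beta'$ such that each~$X$ is the union of the images
of at most~$P$ mappings of class~$C^2$ from $]0,1[^{\dim X}$ to~$\RR^n$, whose
partial derivatives of order at most~$2$ are bounded by~$\beta'$.}

For fixed $s<t$, the sets $\cX_{s,t}(x,u)$ are the fibers of the image of
$\UU^T\times\WW^T$ under the analytic mapping
$\omega\mapsto(x_s(\omega),u_s,x_t(\omega))$. They thus form a bounded definable
family of compact sets. Each of them lies in the image of an analytic mapping of
rank at most~$\ell(s,t)$. By Sard's theorem, its projections on $\ell(s,t)+1$
coordinates have empty interior, so its dimension is at most~$\ell(s,t)$.
The mappings given by the theorem extend to the closed cube, together with their
first derivatives, and their images stay in the compact set $\cX_{s,t}(x,u)$.
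Shrinking the cube into the unit ball gives the charts.
\end{proof}

\subsection{Recursive Computation of Cuts}
\label{sec:recursion}

Given $\eps\in\,]0,1/2]$, we set
\[
  \eta=\frac{\eps}{4T},\qquad
  \chi=\frac{16G\beta}{\eta}=\frac{64G\beta T}{\eps},\qquad
  \delta_t=3(T+1-t)\eta .
\]
The following procedure receives a date~$t$, a state~$x$ reachable at~$t$, and a
table~$\cC$ of~$V_{e(t)}$. The table is empty when $e(t)=T+1$.

\begin{algo}[procedure $\Cut(t,x,\cC)$]
\label{alg:cut}
If $t=T$, return a linearization of~$L_T$ at~$x$.
Otherwise, let $t_1,\ldots,t_{j+1}$ be as in Proposition~\ref{pr:tree}.
Run the rule of Lemma~\ref{le:localization} on~$\UU$, with $\Gamma=G$, and process
each \emph{trial control}~$u_i$ that it proposes as follows.
\begin{enumerate}
\item[(a)] Set $\cC_{j+1}=\cC$. For $l=j,\ldots,1$, build a table~$\cC_l$
  of~$V_{t_l}$ on $\cX_{t,t_l}(x,u_i)$, by applying Lemma~\ref{le:table} to each
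  chart of Lemma~\ref{le:charts}. A request at~$x'$ is answered by
  $\Cut(t_l,x',\cC_{l+1})$.
\item[(b)] For $w\in\WW$, let $c_w$ be the first cut of~$\cC_1$ that is largest
  at $f_t(x,u_i,w)$. Call the oracle to get a linearization~$\hat L$ of~$L_t$
  at~$(x,u_i)$, and form the affine function
  \begin{equation}
    \label{eq:q}
    q_i(x',u')=\hat L(x',u')+\EE\big[c_{\bW_{t+1}}\big(f_t(x',u',\bW_{t+1})\big)\big].
  \end{equation}
\item[(c)] Answer $g_i=\nabla_uq_i$.
\end{enumerate}
Let $I$ be the retained set. Choose convex weights $(\lambda_i)_{i\in I}$ that
maximize the value at~$x$ of
\[
  c(x')=\min_{u\in\UU}\sum_{i\in I}\lambda_iq_i(x',u).
\]
Return $c$, and a control $\hat u=u_i$ for which $q_i(x,u_i)$ is smallest over $i\in I$.
\end{algo}

\begin{remark}
When a part of the state is a constant parameter, the slopes in~\eqref{eq:q} with
respect to it obey the gradient recursion of~\cite{LCCD}. The convex combination
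over~$I$ takes the place of their differentiability assumption. Their scheme has
one level of freezing, which corresponds to the tree in which every date is a
child of~$0$.
\end{remark}

\begin{proposition}
\label{pr:correct}
Let $x$ be reachable at date~$t$. Suppose that $e(t)=T+1$, or that $\cC$ is a
$\delta_{e(t)}$-table of~$V_{e(t)}$ on $\bigcup_{u\in\UU}\cX_{t,e(t)}(x,u)$.
Then $\Cut(t,x,\cC)$ returns a cut~$c$ of~$V_t$ that is $(\delta_t-2\eta)$-tight
at~$x$. If $t<T$, we have moreover $Q_t(x,\hat u)\le c(x)+\delta_t-2\eta$.
\end{proposition}

\begin{proof}
We use backward induction on~$t$. The case $t=T$ is clear. Let $t<T$, and fix a
trial control~$u_i$.

First, we show by decreasing induction on~$l$ that, whenever $t_l\le T$, the
family $\cC_l$ is a $\delta_{t_l}$-table of~$V_{t_l}$ on $\cX_{t,t_l}(x,u_i)$.
For $l=j+1$, this is the hypothesis. Let $l\le j$. Every request in step~(a) is
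made at some $x'\in\cX_{t,t_l}(x,u_i)$. By Proposition~\ref{pr:tree},
$e(t_l)=t_{l+1}$. If $t_{l+1}\le T$, we have
\[
  \cX_{t_l,t_{l+1}}(x',u)\subseteq\cX_{t,t_{l+1}}(x,u_i),\qquad\forall u\in\UU .
\]
So the call $\Cut(t_l,x',\cC_{l+1})$ satisfies the hypothesis of the proposition,
and it returns a $(\delta_{t_l}-2\eta)$-tight cut. Lemma~\ref{le:table} gives the
claim for~$\cC_l$.

Second, since $t_1=t+1$, the cut $c_w$ is $\delta_{t+1}$-tight at $f_t(x,u_i,w)$
for every $w\in\WW$. Therefore $q_i$ is a cut of~$Q_t$ that is
$\delta_{t+1}$-tight at~$(x,u_i)$. In particular, $|g_i|\le G$.

Third, $c$ is affine, because $\UU$ does not depend on the state, and $c\le V_t$,
because $q_i\le Q_t$. By the minimax theorem and~\eqref{eq:localization},
\[
  c(x)=\min_{u\in\UU}\max_{i\in I}q_i(x,u)
  \ \ge\ \min_{i\in I}q_i(x,u_i)-\eta
  \ \ge\ Q_t(x,\hat u)-\delta_{t+1}-\eta .
\]
We conclude with $\delta_{t+1}+\eta=\delta_t-2\eta$ and $Q_t(x,\hat u)\ge V_t(x)$.
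\end{proof}

\subsection{Complexity of the Method}
\label{sec:count}

We can now prove the upper bound. Recall that $h\le T$ is the height of the tree of dates.

\begin{theorem}
\label{th:upper}
Under Assumptions~\ref{as:noise}, \ref{as:dynamics} and~\ref{as:costs}, let
$\eps\in\,]0,1/2]$, let $(c,\hat u)$ be the output of $\Cut(0,x_0,\emptyset)$,
and let $v=c(x_0)$. Then
\begin{equation}
  \label{eq:bracket}
  v\le v^\star\le Q_0(x_0,\hat u)\le v+\eps .
\end{equation}
Moreover, the following statements hold, with a constant~$C$ that depends on the
system but not on the costs or on the laws of the noises.
\begin{enumerate}
\item The number of oracle calls is at most $C\,\eps^{-r/2}\big(\ln(1/\eps)\big)^{2h+1}$.
\item There is an $\eps$-certificate of size at most $C\,\eps^{-r/2}$.
\item If the noise is additive and $C_t\ne0$ for all~$t$, the number of oracle
  calls is at most
  \[
    (T+1)\,J^{2r+1}\,\chi^{r/2},\qquad
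    \chi=\frac{64GDT}{\eps},\qquad
    J=1+\min\big\{3\max\{m,r\}\ln\chi,\ \chi^2\big\},
  \]
  where $D$ is as in Lemma~\ref{le:charts}.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $e(0)=T+1$ and $\delta_0-2\eta=(3T+1)\eta\le\eps$.
So~\eqref{eq:bracket} follows from Proposition~\ref{pr:correct}.

First, we count calls. Every edge of the tree has length at most~$r$. Hence every
run of the rule of Lemma~\ref{le:localization} proposes at most
$J=1+\min\{3\max\{m,r\}\ln\chi,\chi^2\}$ points. A call to \Cut\ at date $t\ge1$
is always issued by a call at date~$\pi(t)$. The latter has at most $J$ trial
controls, and each of them issues at most $PJ\chi^{\ell(\pi(t),t)/2}$ calls at
date~$t$. Multiplying along the path from $0$ to~$t$, we find at most
$(PJ^2)^h\chi^{r_t/2}$ calls at date~$t$. Each of them queries the oracle at most
$J$ times. The total number of oracle calls is thus at most
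\begin{equation}
  \label{eq:count}
  (T+1)\,P^hJ^{2h+1}\chi^{r/2}.
\end{equation}
This proves claim~1. In the setting of claim~3, we have $P=1$ and $\beta=D$.
We also have $\ell(s,t)\ge\rank C_{t-1}\ge1$, so that $h\le r$.
This proves claim~3.

Second, we extract a certificate. We keep the root call. In a kept call, we keep
the retained trial controls. For a kept trial control, we keep the calls whose
cuts are retained in the tables of step~(a). The table passed to a kept call was
built for a kept trial control, so it contains only cuts from kept calls.
The previous count applies to the kept linearizations, with $J$ replaced by
$1+\max\{m,r\}$. By~\eqref{eq:count}, there are at most $C\eps^{-r/2}$ of them,
and there is at least one at each date.

Let $\underline L_t$ be the maximum of the kept linearizations of~$L_t$, and let
$\underline V_t$ be the value functions for these costs. A cut returned by a kept
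call at date~$t$ is made from kept linearizations of~$L_t$ and, if $t<T$, from
cuts of kept calls at date~$t+1$. By backward induction, it lies
below~$\underline V_t$. Hence $\underline V_0(x_0)\ge v\ge v^\star-\eps$, which
proves claim~2.
\end{proof}

\begin{remark}
Theorem~\ref{th:upper} counts oracle calls only. In the setting of claim~3,
suppose that $\UU$ is a polytope and that the noises have finite support.
One can then use the second rule of Lemma~\ref{le:localization}, retain all
indices, and take a regular grid for~$Y$. The remaining work consists of linear
algebra, finite sums, linear programs and projections onto affine images of
polytopes. For fixed~$r$, the number of these operations is polynomial in the
size of the data, $G$, $D$ and~$1/\eps$.
\end{remark}

\section{A Matching Lower Bound for Every System}
\label{sec:lower}

We now show that the exponent $r/2$ cannot be improved for any system. The last
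claim below concerns the goal pursued in~\cite{LCCD}, which is only to find a
good parameter. There, we give the costs an additional argument $p\in\RR$, keep
them jointly convex and $1$-Lipschitz, and denote by~$\Phi(p)$ the optimal value
of~\eqref{eq:problem}. By Remark~\ref{rm:parameter}, this does not change~$r$.

\begin{theorem}
\label{th:lower}
Under Assumptions~\ref{as:noise} and~\ref{as:dynamics}, suppose that $r\ge1$ and
that each~$\bW_t$ has a density. There are constants $c_0,\eps_0>0$ and
costs~$L^\sharp$ satisfying Assumption~\ref{as:costs} such that, for all
$\eps\in\,]0,\eps_0]$,
\begin{enumerate}
\item every $\eps$-certificate for~$L^\sharp$ has size at least $c_0\eps^{-r/2}$;
\item every run of a sound algorithm on~$L^\sharp$ whose output is at least
  $v^\star-\eps$ makes at least $c_0\eps^{-r/2}$ oracle calls;
\item every deterministic algorithm that returns an $\eps$-minimizer of~$\Phi$
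  on $[-1,1]$, for all parametric costs, makes at least $c_0\eps^{-r/2}$ oracle
  calls in the worst case.
\end{enumerate}
The costs~$L^\sharp$ are strongly convex quadratic functions on a neighborhood of
the reachable states and of the controls. The three claims also hold for the
finitely supported noises obtained by rounding each~$\bW_t$ to a finite grid
in~$\WW$, with error at most~$c_0\sqrt\eps$. In that case, $L^\sharp$ depends on the grid.
\end{theorem}

\begin{proof}
$\bullet$ First, we choose a feedback that spreads the state.
Let $\tau$ be a date with $r_\tau=r$. Some $r\times r$ minor of
$\partial x_\tau^\kappa/\partial w$ is a nonzero analytic function of~$(\kappa,w)$.
So there are feedbacks~$\kappa$ arbitrarily close to~$0$ for which it is a
nonzero function of~$w$. We fix one that is so small that $|K_t|\le1$ and that
its controls stay in~$\UU$ for all noises in~$\WW$. We write
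$\bX_t^\kappa=x_t^\kappa(\bW_1,\ldots,\bW_T)$.

The $r$ coordinates of~$x_\tau^\kappa$ selected by the minor define a mapping
that is a submersion almost everywhere. Preimages of null sets under it are null,
so these coordinates of~$\bX_\tau^\kappa$ have a density on~$\RR^r$. Hence there
is $\theta>0$ such that they fall with probability at most~$1/2$ in any Borel set
of volume at most~$\theta$. It follows that, for $\rho>0$ and for any nonempty set
$F\subset\RR^n$ of at most $\theta(8\rho)^{-r}$ points, we have
$\dist(\bX_\tau^\kappa,F)\ge4\rho$ with probability at least~$1/2$.
We will only use the weaker statement
\begin{equation}
  \label{eq:spread}
  \mathbb{P}\big(\dist(\bX_\tau^\kappa,F)\ge3\rho\big)\ge\tfrac12 .
\end{equation}
As $x_\tau^\kappa$ is Lipschitz on~$\WW^T$, this remains true when the noises are
rounded with an error at most a small multiple of~$\rho$. The constants in the
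rest of the proof do not depend on the laws of the noises, so both cases are covered.

\medskip
$\bullet$ Second, we build costs for which~$\kappa$ is optimal. We take
$\gamma\in\,]0,1/2]$ with $\gamma\alpha^2\le1/6$, and we set
$L_T(x)=\gamma^{T+1}|x|^2$ and
\[
  L_t(x,u)=\tfrac12|u-\kappa_t(x)|^2+\gamma^{t+1}|x|^2
  -\gamma^{t+2}\,\EE\big[|f_t(x,u,\bW_{t+1})|^2\big].
\]
Since $|x|^2+|u|^2\le3(|x|^2+|u-K_tx|^2)$, the quadratic part of~$L_t$ is at
least $\gamma^{t+1}(|x|^2+|u|^2)/6$. For any admissible control process, the sum
of the expected costs telescopes, by independence of the noises. It equals
\[
  \gamma|x_0|^2+\tfrac12\sum_{t<T}\EE\big[|\bU_t-\kappa_t(\bX_t)|^2\big].
\]
Let $\cZ_t$ be the compact set of pairs made of a state reachable at~$t$ and a
control in~$\UU$. For $t=T$, the control is omitted, here and below. We replace
$L_t$ by the supremum of its linearizations at the points of a ball that contains
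the $1$-neighborhood of~$\cZ_t$. This does not change $L_t$ on the ball.
We then multiply all costs by a common positive constant, so that they become
$1/2$-Lipschitz. This defines~$L^\sharp$.

We write $L=L^\sharp_\tau$, and $L_\xi$ for any linearization of~$L$ at~$\xi$.
There is $\mu>0$ with the following two properties.
\begin{enumerate}
\item[(A)] The feedback~$\kappa$ is optimal for~$L^\sharp$, and every admissible
  control process has expected cost at least
  $v^\star+\mu\,\EE\big[|\bX_\tau-\bX_\tau^\kappa|^2\big]$.
\item[(B)] If $\rho\le1$, if $|z-\xi|\ge\rho$, and if $z$ or~$\xi$ lies
  in~$\cZ_\tau$, then $L_\xi(z)\le L(z)-\mu\rho^2$.
\end{enumerate}
Property~(A) follows from the telescoped cost and from the recursion
\[
  \bX_{t+1}-\bX_{t+1}^\kappa
  =(A_t+B_tK_t)(\bX_t-\bX_t^\kappa)+B_t\big(\bU_t-\kappa_t(\bX_t)\big),
\]
whose matrices, evaluated at~$\bW_{t+1}$, are bounded.
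For~(B), the convex function $L-L_\xi$ is minimal and zero at~$\xi$, so it is
nondecreasing along the segment from $\xi$ to~$z$. It is uniformly strongly
convex on a piece of length~$\rho$ at one end of this segment. Over that piece,
it increases by at least a constant times~$\rho^2$.

\medskip
$\bullet$ Third, we prove claims~1 and~2. We define $\rho$ by $\mu\rho^2=5\eps$,
and we set $N=\theta(8\rho)^{-r}$, which is a constant times~$\eps^{-r/2}$.
We take $\eps_0$ so small that $\rho\le1$, $N\ge1$ and $5\eps\le1$.
For a nonempty set~$F$ of at most~$N$ states, we let
\[
  \cN=\{(x,u):\dist(x,F)<\rho\},\qquad
  S=\{(x,u)\in\cZ_\tau:\dist(x,F)\ge2\rho\}.
\]
Let $L^\flat$ be the supremum of all linearizations of~$L$ at points of~$\cN$.
It is convex and $1/2$-Lipschitz. It satisfies $L^\flat\le L$, with equality on
the open set~$\cN$, and $L^\flat\le L-5\eps$ on~$S$ by~(B).
Replace $L$ by~$L^\flat$ at date~$\tau$, and apply the feedback~$\kappa$.
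By~\eqref{eq:spread}, the new optimal value~$v^\flat$ satisfies
\begin{equation}
  \label{eq:drop}
  v^\flat\le v^\star-\tfrac52\eps .
\end{equation}

Suppose that an $\eps$-certificate has size at most~$N$. Let $F$ be the set of
states at which it linearizes~$L$. Its polyhedral costs lie below the modified
costs, so their optimal value is at most~$v^\flat$. This contradicts~\eqref{eq:drop}.

Suppose next that a run of a sound algorithm makes at most $N$ calls. Let $F$ be
the set of states queried at date~$\tau$, or any single point if there is none.
All the oracle answers are valid for the modified costs, so the same run can
occur on them. Its output is therefore at most $v^\flat<v^\star-\eps$.

\medskip
$\bullet$ Fourth, we prove claim~3. We run the algorithm on~$L^\sharp$, with the
cost at date~$\tau$ replaced by $L^0(z,p)=L(z)+\frac12\max\{0,|p|-1\}$.
Suppose that it makes at most $N$ calls, and let $\hat p$ be its output.
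We define $F$, $\cN$ and~$S$ as above. The set~$S$ is nonempty
by~\eqref{eq:spread}. We set
\[
  L^\pm(z,p)=\max\Big\{L^0(z,p),\ \sup_{\xi\in S}L_\xi(z)+\tfrac52\eps(1\pm p)\Big\}.
\]
Both functions are convex and $1$-Lipschitz. For $z\in\cN$, property~(B) bounds
the second term by $L(z)+\frac52\eps(|p|-1)\le L^0(z,p)$. So $L^\pm=L^0$ on
$\cN\times\RR$, and the algorithm also returns~$\hat p$ for~$L^+$ and for~$L^-$.
Let $\Phi^\pm$ be the corresponding optimal values.

Since $L^\pm(\cdot,\mp1)=L$, we have $\Phi^\pm(\mp1)=v^\star$. We choose the sign
for which $\pm\hat p\ge0$. Then $L^\pm(\cdot,\hat p)\ge L$ everywhere, and
$L^\pm(\cdot,\hat p)\ge L+\frac52\eps$ on~$S$. Consider any admissible control
process. On the event in~\eqref{eq:spread}, either $(\bX_\tau,\bU_\tau)\in S$, or
$\mu|\bX_\tau-\bX_\tau^\kappa|^2\ge5\eps$. By~(A), we get
$\Phi^\pm(\hat p)\ge v^\star+\frac54\eps$. So $\hat p$ is not an
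$\eps$-minimizer of~$\Phi^\pm$, a contradiction.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} together give the announced characterization.

\begin{corollary}
Under Assumptions~\ref{as:noise} and~\ref{as:dynamics}, suppose that $r\ge1$ and
that the noises have densities. In the worst case over the costs of
Assumption~\ref{as:costs}, and as $\eps\to0$ for a fixed system,
\begin{itemize}
\item the smallest $\eps$-certificate has size $\Theta(\eps^{-r/2})$;
\item the least number of oracle calls with which a sound algorithm can
  approximate~$v^\star$ within~$\eps$ is of order~$\eps^{-r/2}$, up to a power
  of~$\ln(1/\eps)$.
\end{itemize}
\end{corollary}

\begin{remark}
The modified costs agree with the original ones for \emph{all} controls, at all
states near a queried state. So Theorem~\ref{th:lower} remains true for the
stronger oracle used by SDDP, which solves a one-stage problem at a given state
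and returns primal and dual solutions.
\end{remark}

\section{An Example in Rolling Day-Ahead Power Scheduling}
\label{sec:example}

We extend the solar plant of~\cite{LCCD} to several days
in~\S\ref{sec:statement}, and we compute its closed-loop dimension in~\S\ref{sec:gate}.

\subsection{Problem Statement}
\label{sec:statement}

There are $M$ days of $H$ periods, so that $T=MH$. The physical state consists of
the charge~$x^s$ of a battery and the generated power~$x^g$, with
\[
  x^s_{t+1}=x^s_t+\rho_cu^+_t-u^-_t/\rho_d,\qquad
  x^g_{t+1}=\alpha_tx^g_t+\beta_t+w_{t+1}.
\]
Here $\rho_c,\rho_d>0$ and $\alpha_t,\beta_t$ are given. Charge and discharge are
separate controls, which makes the dynamics affine. All controls lie in a box,
and the capacity of the battery is enforced by a penalty.

The plant commits a power~$p_j$ for each period~$j$. The $H$ commitments of day
$k\in\ic{0,M-1}$ are part of the control at the \emph{gate}~$\tau_k$, where
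\[
  \tau_0=0,\qquad \tau_k=kH-a\quad(k\ge1).
\]
Thus the gate closes $a$ periods before the day begins, and we suppose that
$0\le a\le H-4$. Let $\tau(j)$ be the gate of period~$j$. The commitment~$p_j$ is
stored in a state coordinate at the dates $\tau(j)<t\le j$, and this coordinate
is zero at other dates. The physical state and the commitments are driven by
separate inputs, so that
\begin{equation}
  \label{eq:dayahead}
  \ell(s,t)=\min\{2,t-s\}+\#\{j\in\ic{t,T-1}:\ s<\tau(j)<t\}.
\end{equation}

\subsection{The Effect of the Gate Closure Time}
\label{sec:gate}

\begin{proposition}
\label{pr:dayahead}
The closed-loop dimension of this system is $r=\min\{2M,\ a+4\}$.
\end{proposition}

\begin{proof}
We use Theorem~\ref{th:path} and~\eqref{eq:dayahead}.

First, let $t\ge1$, and let $\tau_k$ be the last gate strictly before~$t$.
The path $\tau_0,\ldots,\tau_k,t$ has at most $M$ edges, each of length at
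most~$2$. So $r_t\le2M$, and $r_t\le2$ if $k=0$. If $k\ge1$, then
$\ell(0,\tau_k)\le a+2$, so the path $0,\tau_k,t$ has length at most $a+4$.

Second, consider any path from $0$ to $t^*=\tau_{M-1}+2$. A part of the path that
spans at least two periods has length at least~$2$. If the path visits every
gate, its length is therefore at least~$2M$. Otherwise, let $\tau_k$ be the last
gate that it skips, by an edge $(s,t)$ with $s<\tau_k<t$.
If $k=M-1$, at least $\min\{H,H+a-2\}\ge a+2$ commitments of day~$k$ are counted
in~$\ell(s,t)$, so $\ell(s,t)\ge a+4$.
If $k<M-1$, the path visits~$\tau_{k+1}$, so $t\le\tau_{k+1}$. The last $a$
commitments of day~$k$ are then counted, and $\ell(s,t)\ge a+2$. The part from
$\tau_{k+1}$ to~$t^*$ adds at least~$2$.
Hence $r_{t^*}\ge\min\{2M,a+4\}$.
\end{proof}

For $M\ge3$, the largest dimension of the set of reachable states is
$\max_t\ell(0,t)=H+a+1$. For half-hourly periods, that is $H=48$, we obtain the
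following values.

\begin{center}
\begin{tabular}{l|rrr}
  & Noise dimension & Reachable dimension & $r$ \\ \hline
  One day, as in~\cite{LCCD}      & 48   & 2  & 2 \\
  One week, gate at midnight      & 336  & 49 & 4 \\
  Thirty days, gate at midnight   & 1440 & 49 & 4 \\
  One week, gate at noon          & 336  & 73 & 14 \\
  Thirty days, gate at noon       & 1440 & 73 & 28
\end{tabular}
\end{center}

For a given~$a$, the exponent does not depend on the length~$H$ of the committed
profile. Over a long horizon, it is set by the number of commitments that are
still pending when the next profile is chosen. The upper bound of
Theorem~\ref{th:upper} applies, after rescaling, to the costs of~\cite{LCCD}.
The lower bound is a worst case over convex costs, which may couple several
commitments. We do not claim it for that particular tariff.

\section{Conclusion}

For systems that are affine in state and control and analytic in a bounded white
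noise with densities, we have found the exponent of the curse of dimensionality
for certified optimization of convex Lipschitz costs. It is half the closed-loop
dimension, which is computed from the dynamics by a shortest path formula.
Freezing a decision as a parameter attains this exponent, provided that it is
done recursively along the tree of shortest paths.

We have not determined whether the logarithmic factors in the number of oracle
calls are necessary. The exponent of a given system also remains to be found when
a statistical guarantee suffices, or when the costs are known to depend on few
coordinates of the state.

\end{document}
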